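# There is a Theoretical Curse of Multilinguality Once Languages Differ

Claude

*Autonomous unpublished manuscript*

## Abstract

The curse of multilinguality is often explained by saying that languages compete for room in a model. Bafna et al. (2026) showed that embedding spaces need almost no extra room when all languages have identical semantics: a $d$-dimensional concept space extends to $L$ languages in $d+O(\log L)$ dimensions. They left open the case of differing semantics. We settle it for languages whose concept spaces are correlated random perturbations of one another, and find a sharp threshold. If the logarithm of the number of concepts is below the mutual information between translations, $d$ dimensions suffice for almost all concepts. Above it, preserving each language's similarity rankings while retrieving translations takes **exactly $Ld$ dimensions**. No dimension can be shared, and this happens at correlations arbitrarily near one. Under the stronger alignment condition of Bafna et al., two languages already need exponentially many dimensions in $d$. We also determine the best retrieval accuracy at fixed capacity, which follows a Turán law.

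## 1 Introduction

A multilingual embedding space has two jobs. It should represent the semantic relationships of each language, and it should place translations near each other. Models of fixed size do worse as languages are added, a phenomenon known as the *curse of multilinguality* (Conneau et al., 2020). Could better data and training remove it, or does each language need capacity of its own?

Bafna et al. (2026) turned this into a mathematical question. They defined *perfect multilinguality* and proved that it costs $\Theta(\log L)$ dimensions for $L$ languages. Their model gives every language the same reference geometry, and they list language-specific semantics as an open problem. One might expect small differences between languages to have a small cost.

We show that the cost can be as large as that of keeping a separate space for every language. We retain the multilinguality conditions and give each language its own $d$-dimensional reference space on $N$ concepts, with translations at cosine about $\rho<1$. The required dimensionality changes abruptly at $N\approx(1-\rho^2)^{-d/2}$, where a concept's nearest neighbour becomes closer than its translation.

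| Reference spaces | Weak alignment | Strong alignment |
|---|---|---|
| Identical (Bafna et al., 2026) | at most $d+O(\log L)$ | at most $d+O(\log L)$ |
| Below the threshold, almost all concepts | at most $d$ | at most $d$ |
| Above the threshold | **exactly $Ld$** | **$N^{\Theta(1)}=e^{\Theta(d)}$** |

The reason is a dichotomy. Above the threshold, any two languages in a ranking-preserving space either fail to retrieve almost all translations or occupy nearly orthogonal $d$-dimensional subspaces. This holds for arbitrary assignments of vectors to concepts, so it does not depend on the encoder or its training. It also holds at a fixed resolution scale, as in the original framework. When languages form families, the cost is $d$ dimensions per family.

## 2 Background

**Dimensionality bounds on embedding spaces.** Preserving arbitrary similarity rankings can require high dimension (Bilu and Linial, 2005; Chatziafratis and Indyk, 2024). Accuracy can also collapse when the dimension is well below that of the ground truth (Arvanitakis et al., 2026). Weller et al. (2026) give related bounds for retrieval. In our setting each language alone embeds exactly in $d$ dimensions, and the additional cost comes entirely from combining them.

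**Curse of multilinguality.** The closest work is Bafna et al. (2026). We use their conditions, and our upper bounds adapt their direct-sum construction. The distinction between weak and strong alignment is due to Roy et al. (2020). Empirical studies find that monolingual spaces are not isomorphic (Søgaard et al., 2018; Vulić et al., 2020). The tension between preserving structure and matching corresponding items is discussed by Adali and Priebe (2013) and by Hsieh and Lian (2026). We know of no earlier lower bound under these conditions that grows faster than $\log L$.

**Rigidity and matching.** Rankings asymptotically determine a dense configuration, up to the natural symmetries, when the target has the same dimension (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017; for spheres, Coda and Arias-Castro, 2026). We need much larger targets, where nonlinear solutions exist. Our rigidity lemma follows the spectral viewpoint of Schoenberg (1942) and Koltchinskii and Giné (2000). The location of our threshold is familiar from Gaussian channel coding (Shannon, 1959) and database alignment (Dai et al., 2019), and we borrow the change of measure used in their converses. In our problem the embedding is designed with full knowledge of the translations, and the threshold governs its dimension.

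## 3 Multilinguality Conditions for Languages That Differ

**Preliminaries.** Let $\mathbb S$ be the unit sphere in $\mathbb R^d$ and $\mu$ its uniform probability measure. Fix $R>0$. There are $N=\lceil e^{Rd}\rceil$ concepts and $L$ languages, with $2\le L\le e^{\sqrt d}/d$.

Let $(\rho_{\ell m})$ be an $L\times L$ correlation matrix. Independently for each concept $c$, draw centred jointly Gaussian vectors $y_{c,1},\dots,y_{c,L}\in\mathbb R^d$ with $\operatorname{Cov}(y_{c,\ell},y_{c,m})=\rho_{\ell m}I_d$. The reference vector of $c$ in language $\ell$ is $z_{c,\ell}=y_{c,\ell}/|y_{c,\ell}|$. The basic example is a shared meaning with language-specific drift:
$$y_{c,\ell}=\sqrt\rho\,s_c+\sqrt{1-\rho}\,g_{c,\ell},\tag{1}$$
where all $s_c$ and $g_{c,\ell}$ are independent standard Gaussians. Define
$$I(\rho)=-\tfrac12\log(1-\rho^2),\qquad \rho_*=\sqrt{1-e^{-2R}},$$
so that $I(\rho_*)=R$. The mutual information between $y_{c,\ell}$ and $y_{c,m}$ is $d\,I(\rho_{\ell m})$. The number $\rho_*$ is the typical cosine between a concept and its nearest neighbour.

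Call two languages **close** if $\rho_{\ell m}>\rho_*$ and **distant** if $\rho_{\ell m}<\rho_*$. We fix an arbitrarily small $a\in(0,\rho_*)$ and assume that, for $\ell\ne m$,
$$0\le\rho_{\ell m}\le1-a,\qquad|\rho_{\ell m}-\rho_*|\ge a.$$

A *multilingual space* of dimension $D$ is any collection of unit vectors $x_{c,\ell}\in\mathbb R^D$. It may depend on all the references. Unit norm is no restriction, since the conditions involve only cosines.

**Monolingual structure.** Each language is compared with its own reference.

> **Definition 1.** A space has *monolingual structure* if, for all $\ell$ and all concepts $c_1,\dots,c_4$,
> $$\langle z_{c_1,\ell},z_{c_2,\ell}\rangle\le\langle z_{c_3,\ell},z_{c_4,\ell}\rangle\iff\langle x_{c_1,\ell},x_{c_2,\ell}\rangle\le\langle x_{c_3,\ell},x_{c_4,\ell}\rangle.$$
> It is *$\tau$-faithful* if there are nondecreasing $f_\ell:[-1,1]\to[-1,1]$ with $|\langle x_{c,\ell},x_{c',\ell}\rangle-f_\ell(\langle z_{c,\ell},z_{c',\ell}\rangle)|\le\tau$ for all $\ell,c,c'$.

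Monolingual structure implies $0$-faithfulness.

**Cross-lingual alignment.** We consider both versions.

> **Definition 2.** Let $\operatorname{acc}(\ell,m)$ be the fraction of concepts $c$ such that $\langle x_{c,\ell},x_{c,m}\rangle>\langle x_{c,\ell},x_{c',m}\rangle$ for all $c'\ne c$. A space is *weakly aligned* if $\operatorname{acc}(\ell,m)=1$ for all $\ell\ne m$. It is *strongly aligned* if $\langle x_{c,\ell},x_{c,m}\rangle>\langle x_{c,\ell},x_{c',n}\rangle$ for all $c\ne c'$ and all $\ell,m,n$.

**Non-degeneracy.** A space has *resolution* $\gamma$ if vectors with different indices $(c,\ell)$ have cosine below $\gamma$. Lemma 1 gives the references a constant resolution $\gamma_0\in(0,1)$. We fix any $\gamma$ with $(3+\gamma_0)/4<\gamma<1$.

A space is **admissible** if it has monolingual structure and resolution $\gamma$. It is **perfect** if it is also strongly aligned. For identical references, this is the definition of Bafna et al.

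Throughout, constants depend only on $R,a,\gamma$, and $d$ is sufficiently large. "With high probability" (w.h.p.) refers to $d\to\infty$, uniformly over $L$ and $(\rho_{\ell m})$.

## 4 Theoretical Curse of Multilinguality for Languages That Differ

### 4.1 Defining the curse of multilinguality

We adopt the criterion of Bafna et al. A theoretical curse is present when the multilinguality conditions force prohibitive growth in dimension, with linear growth in $L$ as a standard example. In our range of $L$, their construction for identical languages uses only $(1+o(1))d$ dimensions.

### 4.2 Theorem

> **Theorem 1.** The following hold w.h.p.
>
> 1. If all pairs of languages are close, there is a perfect space of dimension $d$ on all but an $e^{-\Omega(d)}$ fraction of the concepts.
> 2. If all pairs are distant, the minimum dimension of an admissible, weakly aligned space is exactly $Ld$.
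> 3. If some pair is distant, the minimum dimension of a perfect space lies between $N^\delta$ and $N+d$, for a constant $\delta>0$.

In model (1), parts 2 and 3 apply to every $\rho\in[0,1)$ as soon as $R>I(\rho)$. Part 1 is immediate from Lemma 1. We divide the rest into three statements, beginning with *sufficient* dimensionality.

> **Theorem 1.1.** W.h.p. the following spaces exist:
>
> (a) an admissible, weakly aligned space of dimension $Ld$;
>
> (b) a perfect space of dimension $N+d$;
>
> (c) for every partition of the languages into $q$ groups, an admissible space of dimension $qd+2$ with accuracy $1$ on pairs from different groups and accuracy $1-e^{-\Omega(d)}$ on close pairs.

The other two statements give *necessary* dimensionality. The first applies even when only a vanishing fraction of translations must be retrieved.

> **Theorem 1.2.** There is a constant $C$ such that w.h.p. the following holds for every admissible space of dimension $D\le e^{\sqrt d}$. If $q$ languages are pairwise distant, and each pair has accuracy above $C/d$ in at least one direction, then $D\ge qd$. The same holds for $\tau$-faithful spaces of resolution $\gamma$ with $\tau\le\max(D,d)^{-400}$.

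> **Theorem 1.3.** There is a constant $\delta>0$ such that, if some pair is distant, then w.h.p. every perfect space has dimension at least $N^\delta$.

Since $Ld\le e^{\sqrt d}$, these imply parts 2 and 3 of Theorem 1. The standard tools (T1)–(T6) used below are stated in Appendix A.1.

### 4.3 Proof of Theorem 1.1

Write $(z,z')$ for a translation pair of correlation $\rho$, and $(y,y')$ for the underlying Gaussians. Bernstein's inequality, applied to $|y|^2$, $|y'|^2$ and $\langle y,y'\rangle$, gives
$$\Pr\big(|\langle z,z'\rangle-\rho|\ge a/2\big)\le e^{-\Omega(d)}.\tag{2}$$

> **Lemma 1.** There is $\gamma_0=\gamma_0(R,a)\in(0,1)$ such that w.h.p. the references have resolution $\gamma_0$. Also w.h.p., all but an $e^{-\Omega(d)}$ fraction of concepts $c$ satisfy $\langle z_{c,\ell},z_{c,m}\rangle>\langle z_{c,\ell},z_{c',n}\rangle$ for all close pairs $\ell,m$, all $c'\ne c$ and all $n$.

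*Proof.* By (T1), references of different concepts have cosine at least $\gamma_0$ with probability at most $(1-\gamma_0^2)^{(d-1)/2}$. For a translation pair, the density of $(y,y')$ relative to two independent Gaussians has second moment $(1-\rho^2)^{-d}\le a^{-d}$. Cauchy–Schwarz then bounds the corresponding probability by $a^{-d/2}(1-\gamma_0^2)^{(d-1)/4}$. For $\gamma_0$ near enough to $1$, a union bound over $N^2L^2$ pairs proves the first claim.

For the second, suppose a close pair exists and put $t=\rho_*+a/2<1$. By (2) and (T1), a given concept fails with probability at most
$$L^2e^{-\Omega(d)}+NL^2(1-t^2)^{(d-1)/2}=e^{-\Omega(d)},$$
because $I(t)>R$. Apply Markov's inequality to the fraction of failures. ∎

**Multilingual space construction for (a).** Split $\mathbb R^{Ld}$ into $L$ blocks. For a small $h>0$, set
$$x_{c,\ell}=\frac{(hz_{c,1},\dots,hz_{c,\ell-1},\,z_{c,\ell},\,hz_{c,\ell+1},\dots,hz_{c,L})}{\sqrt{1+(L-1)h^2}}.$$
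For $\ell\ne m$, the similarity $\langle x_{c,\ell},x_{c',m}\rangle$ is a fixed positive multiple of
$$h\langle z_{c,\ell},z_{c',\ell}\rangle+h\langle z_{c,m},z_{c',m}\rangle+h^2\sum_{n\ne\ell,m}\langle z_{c,n},z_{c',n}\rangle.$$
Every term is uniquely maximized at $c'=c$, which gives weak alignment.

As $h\to0$, similarities within a language tend to the reference similarities, and those between languages tend to zero. Almost surely, different unordered pairs of distinct concepts have different reference similarities. The space is therefore admissible for small $h$.

**Construction for (b).** Take orthonormal vectors $w_1,\dots,w_N$ and set
$$x_{c,\ell}=\tfrac{\sqrt3}{2}w_c\oplus\tfrac12z_{c,\ell}.\tag{3}$$
Different concepts have one quarter of their reference similarity. Translations have similarity in $[\frac12,\frac{3+\gamma_0}4]$. Hence the space is perfect.

**Construction for (c).** Give each group a block of $d$ coordinates, and let $\tilde z_{c,\ell}$ be $z_{c,\ell}$ placed in its group's block. Take distinct unit vectors $w_c\in\mathbb R^2$ and set $x_{c,\ell}=(\tilde z_{c,\ell}\oplus hw_c)/\sqrt{1+h^2}$. As in (a), this is admissible for small $h$.

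Across groups, similarity is proportional to $\langle w_c,w_{c'}\rangle$, so the accuracy is $1$. Within a group, that term only favours the correct translation, so Lemma 1 applies to close pairs. ∎

### 4.4 Proof of Theorem 1.2

We use two lemmas proved in the appendix. The first shows that every ranking-preserving embedding of moderate dimension is nearly a polynomial feature map.

Put $\eta=N^{-1/3}$. Call $z_1,\dots,z_N\in\mathbb S$ *regular* if their empirical measure $\mu_N$ satisfies $|\mu_N(A\cap A')-\mu(A\cap A')|\le\eta$ for all open or closed spherical caps $A,A'$, including $\mathbb S$ itself. By (T2), all $L$ reference spaces are regular w.h.p.

> **Lemma 2 (rigidity).** Let $z_1,\dots,z_N$ be regular. Let the unit vectors $x_1,\dots,x_N\in\mathbb R^D$ be $\tau$-faithful to them and have resolution $\gamma$. Suppose
> $$\Lambda\ge\max(D,d),\qquad0<\varepsilon\le1/\Lambda,\qquad\eta+\tau\le(\varepsilon/\Lambda)^{16},\qquad\binom d{k+1}>\Lambda.$$
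> Then there are a polynomial map $\Phi:\mathbb S\to\mathbb R^D$ and a univariate polynomial $P$, both of degree at most $k$, and an orthogonal projection $\Pi$ of rank $d$, such that:
>
> (a) $|x_c-\Phi(z_c)|\le\varepsilon$ for all $c$, and $|\Phi|\le2$ on $\mathbb S$;
>
> (b) $|\langle\Phi(z),\Phi(z')\rangle-P(\langle z,z'\rangle)|\le\varepsilon$ on $\mathbb S\times\mathbb S$, and $|P|\le2$ on $[-1,1]$;
>
> (c) $\operatorname{Cov}_\mu(\Phi)\succeq\Lambda^{-2}\Pi$.

The second shows that such polynomials are rarely very small at a random translation. Here $\|p\|_\infty$ is the supremum on $\mathbb S$.

> **Lemma 3 (anti-concentration).** Let $p$ be a polynomial of degree at most $k$, where $k\ge1$, with $\|p\|_\infty>0$. Let $y$ be Gaussian with any mean and covariance $\sigma^2I_d$. For all $u>0$,
> $$\Pr\big(|p(y/|y|)|\le u\|p\|_\infty,\ |y|^2\le2d\big)\le C_0\,k\sqrt d\,\sigma^{-1}u^{1/(2k)},$$
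> where $C_0$ is an absolute constant.

**Parameters.** Given $D\le e^{\sqrt d}$, set
$$\Lambda=\max(D,d),\qquad\varepsilon=\Lambda^{-21},\qquad k=\lfloor2\log\Lambda/\log d\rfloor.$$
Then $2\le k\le\sqrt d-1$ and $d^k\le\Lambda^2$. Moreover $\binom d{k+1}\ge d^{(k+1)/2}>\Lambda$ and $\eta+\tau\le\Lambda^{-352}$. So Lemma 2 supplies $\Phi_\ell$ and $\Pi_\ell$ for every language.

Polynomials of degree at most $k$ form a space of dimension at most $(d+1)^k\le\Lambda^3$. For $u=\Lambda^{-8}$ we have $u^{1/(2k)}\le d^{-2}$. The bound of Lemma 3 is then $O(1/d)$ whenever $\sigma\ge e^{-R}$.

> **Lemma 4 (dichotomy).** There is a constant $C$ such that w.h.p., for every space covered by Theorem 1.2 and every distant pair $\ell,m$,
> $$\operatorname{tr}(\Pi_\ell\Pi_m)\le\Lambda^{-4}\qquad\text{or}\qquad\operatorname{acc}(\ell,m)\le C/d.$$

*Proof.* Fix $\Lambda$ and an ordered distant pair, and write $\rho=\rho_{\ell m}$, $z_c=z_{c,\ell}$, $z'_c=z_{c,m}$. We first establish events that do not depend on the embedding.

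**A finite set of scoring functions.** Consider the functions $B:\mathbb S\times\mathbb S\to[-4,4]$ that are polynomials of degree at most $k$ in each argument. They lie in a space of dimension at most $\Lambda^6$. By (T3), they have a deterministic $\varepsilon$-net $\mathcal N$ in the supremum norm with $\log|\mathcal N|\le\Lambda^7$.

Call $B\in\mathcal N$ *active* if there are $w_1,w_2\in\mathbb S$ for which $W(z)=B(z,w_1)-B(z,w_2)$ has $\|W\|_\infty\ge\Lambda^{-4}$.

Fix constants $I(\rho_*-a)<R_1<R_2<R$ and put $\nu=e^{-R_2d}$. Define the upper quantile
$$t_B(z)=\sup\{t:\mu(B(z,\cdot)\ge t)\ge\nu\}.$$
It satisfies
$$\mu\big(B(z,\cdot)>t_B(z)\big)\le\nu\le\mu\big(B(z,\cdot)\ge t_B(z)\big).\tag{4}$$
Let $A_B=\{(z,z'):B(z,z')\ge t_B(z)-8\varepsilon\}$. We claim that, for active $B$, a random translation pair lies in $A_B$ with probability $O(1/d)$.

**Translations rarely exceed the quantile.** The log-density of $(y,y')$ relative to two independent Gaussians is
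$$d\,I(\rho)+\frac{|y'|^2}2-\frac{|y'-\rho y|^2}{2(1-\rho^2)}.$$
Under the joint law it has mean $d\,I(\rho)$ and variance $\rho^2d$. It therefore exceeds $R_1d$ with probability $O(1/d)$. Under independence, the event $B(z,z')>t_B(z)$ has probability at most $\nu$, by (4). Hence
$$\Pr\big(B(z,z')>t_B(z)\big)\le O(1/d)+e^{R_1d}\nu=O(1/d).$$

**Translations rarely come near the quantile.** The events $|y|^2>2d$ and $|y'|^2>2d$ have probability $e^{-\Omega(d)}$. Lemma 3 applied to $W$ shows that $|W(z)|>\Lambda^{-12}$, except with probability $O(1/d)$.

Condition on such a $y$. The polynomial $p=B(z,\cdot)-t_B(z)$ has $\|p\|_\infty\ge\Lambda^{-12}/2$, so $8\varepsilon\le\Lambda^{-8}\|p\|_\infty$. Conditionally, $y'$ is Gaussian with covariance $(1-\rho^2)I_d$, and $1-\rho^2\ge e^{-2R}$. A second use of Lemma 3, averaged over $y$, gives $\Pr(|B(z,z')-t_B(z)|\le8\varepsilon)=O(1/d)$. This proves the claim.

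**Passing to the sample.** With probability $1-\exp(-e^{\Omega(d)})$, both of the following hold.

- (E1) For every active $B$, at most a $C/d$ fraction of the pairs $(z_c,z'_c)$ lie in $A_B$.
- (E2) Every set $\{p\ge0\}\subseteq\mathbb S$ with $\deg p\le k$ and measure at least $\nu$ contains some $z'_{c'}$.

For (E1), Hoeffding's inequality and a union bound give failure probability at most $\exp(\Lambda^7-2N/d^2)$. Event (E2) follows from (T2), since $\nu N\ge e^{(R-R_2)d}$ and $\Lambda^3=e^{o(d)}$. So w.h.p. both events hold for all distant pairs and all values of $\Lambda$.

**Applying the events to an embedding.** Suppose $\operatorname{tr}(\Pi_\ell\Pi_m)>\Lambda^{-4}$, and put $B_0(z,z')=\langle\Phi_\ell(z),\Phi_m(z')\rangle$. For independent uniform $z,w_1,w_2$, Lemma 2(c) gives
$$\mathbb E\big(B_0(z,w_1)-B_0(z,w_2)\big)^2=2\operatorname{tr}\big(\mathbb E[\Phi_\ell\Phi_\ell^\top]\operatorname{Cov}\Phi_m\big)\ge2\Lambda^{-4}\operatorname{tr}(\Pi_\ell\Pi_m)>2\Lambda^{-8}.$$
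Choose $B\in\mathcal N$ within $\varepsilon$ of $B_0$. It is active, because $\sqrt2\Lambda^{-4}-2\varepsilon\ge\Lambda^{-4}$. By Lemma 2(a),
$$|\langle x_{c,\ell},x_{c',m}\rangle-B(z_c,z'_{c'})|\le4\varepsilon\qquad\text{for all }c,c'.$$
If concept $c$ is retrieved correctly, then (E2) and (4) give
$$B(z_c,z'_c)\ge\max_{c'}B(z_c,z'_{c'})-8\varepsilon\ge t_B(z_c)-8\varepsilon.$$
Thus $(z_c,z'_c)\in A_B$, and (E1) yields $\operatorname{acc}(\ell,m)\le C/d$. ∎

**Counting dimensions.** Suppose the hypotheses of Theorem 1.2 hold but $D<qd$. After discarding languages, we may assume $q=\lfloor D/d\rfloor+1\le\Lambda$. Let $\Sigma$ be the sum of their projections $\Pi_\ell$. Then $\operatorname{tr}\Sigma=qd$, and Lemma 4 gives $\operatorname{tr}\Sigma^2\le qd+q^2\Lambda^{-4}$. By Cauchy–Schwarz on the eigenvalues,
$$D\ge\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}\ge qd-q^2\Lambda^{-4}>qd-1.$$
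This contradicts $D<qd$. ∎

### 4.5 Proof of Theorem 1.3

Strong alignment requires a translation to be more similar than the nearest neighbour in the query's own language. We show that this forces the polynomial $P$ of Lemma 2 to be almost constant, which contradicts non-degeneracy.

**Parameters.** Fix a distant pair $\ell,m$, and put $s_0=\rho_*-a/2$ and $s_1=\rho_*-a/4$. Choose $0<\beta<\min(R/100,\,R-I(s_1))$ so small that the bound in (2) is at most $\varepsilon:=e^{-\beta d}$. Then choose $\kappa\in(0,1/4)$ so small that, with $k=\lfloor\kappa d\rfloor$,
$$\kappa\log(32/a)<\beta,\qquad\binom{d+k}k\le e^{Rd/4}.$$
Set $\Lambda=2^k$. The numerical conditions of Lemma 2 hold with $\tau=0$ for all $D\le\Lambda$.

Partition $[-s_1,s_1]$ into intervals of length between $\varepsilon/(2d^2)$ and $\varepsilon/d^2$. W.h.p. both references are regular and the following hold.

- (E3) For each $n\in\{\ell,m\}$, each $c$ and each interval, some $c'\ne c$ has $\langle z_{c,n},z_{c',n}\rangle$ in that interval.
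- (E4) For every $B:\mathbb S\times\mathbb S\to[-4,4]$ of degree at most $k$ in each argument, the mean of $B(z_{c,\ell},z_{c,m})$ over $c$ is within $3\varepsilon$ of its expectation.

For (E3), by (T1) and $\beta<R-I(s_1)$, each $c'$ hits a given interval with probability at least $e^{\Omega(d)}/N$, so a union bound applies. For (E4), use Hoeffding's inequality on an $\varepsilon$-net from (T3). The net has log-size at most $e^{Rd/2}\log(12/\varepsilon)=o(N\varepsilon^2)$.

Suppose that a perfect space has $D\le\Lambda$, and take $\Phi_n,P_n$ from Lemma 2.

**The polynomials are almost increasing.** By Lemma 2(a) and (b),
$$|\langle x_{c,n},x_{c',n}\rangle-P_n(\langle z_{c,n},z_{c',n}\rangle)|\le4\varepsilon.\tag{5}$$
By (T5), $P_n$ varies by at most $2\varepsilon$ on each interval. So for every $c$ and every $t\in[-s_1,s_1]$, the concept $c'$ that (E3) provides for the interval containing $t$ satisfies
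$$|\langle x_{c,n},x_{c',n}\rangle-P_n(t)|\le6\varepsilon.\tag{6}$$
Monolingual structure now gives
$$P_n(t)\le P_n(t')+12\varepsilon\qquad\text{for }-s_1\le t\le t'\le s_1.\tag{7}$$

**Two bounds on translation similarity.** Let $\alpha$ be the mean of $\langle x_{c,\ell},x_{c,m}\rangle$ over $c$. Strong alignment in both directions, with (6) at $t=s_1$, gives
$$\alpha\ge\tfrac12\big(P_\ell(s_1)+P_m(s_1)\big)-6\varepsilon.$$

For an upper bound, hold $\Phi_\ell,\Phi_m$ fixed and draw a fresh translation pair $(z,z')$ as in (1), with $\rho=\rho_{\ell m}$. Given $s$, the vectors $z,z'$ are independent and identically distributed. With $\Psi_n=\mathbb E[\Phi_n(z)\mid s]$,
$$\mathbb E\langle\Phi_\ell(z),\Phi_m(z')\rangle=\mathbb E\langle\Psi_\ell,\Psi_m\rangle\le\tfrac12\sum_{n\in\{\ell,m\}}\mathbb E|\Psi_n|^2=\tfrac12\sum_{n\in\{\ell,m\}}\mathbb E\langle\Phi_n(z),\Phi_n(z')\rangle.$$
The left side is within $6\varepsilon$ of $\alpha$, by Lemma 2(a) and (E4). By (2), we have $\langle z,z'\rangle\in[-s_1,s_0]$ except with probability at most $\varepsilon$. Lemma 2(b) and (7) therefore give
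$$\alpha\le\tfrac12\big(P_\ell(s_0)+P_m(s_0)\big)+O(\varepsilon).$$

**Contradiction.** The two bounds and (7) imply $P_\ell(s_1)-P_\ell(s_0)\le O(\varepsilon)$. By (7) again, $|P_\ell(t)-P_\ell(s_1)|=O(\varepsilon)$ throughout $[s_0,s_1]$. This interval has length $a/4$, so (T5) gives
$$|P_\ell(1)-P_\ell(s_1)|\le O(\varepsilon)(32/a)^k=o(1).$$
But $P_\ell(1)\ge1-4\varepsilon$ by (5), while $P_\ell(s_1)\le\gamma+6\varepsilon$ by (6). This is impossible. Hence $D>2^{\lfloor\kappa d\rfloor}\ge N^\delta$ for a constant $\delta>0$. ∎

## 5 Curse of Multilinguality at Fixed Capacity

Empirical studies usually fix the model and add languages. Theorems 1.1 and 1.2 determine the best outcome of that experiment among admissible spaces.

**Metrics.** The mean of $\operatorname{acc}(\ell,m)$ over ordered pairs is the metric `CLA-WV` of Bafna et al. Let $t(L,q)$ count the edges of the complete $q$-partite graph on $L$ vertices with parts as equal as possible.

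> **Corollary 1.** Suppose all pairs are distant. Let $D\le e^{\sqrt d}$ and $q=\lfloor D/d\rfloor\ge1$, with $D\ge qd+2$. W.h.p. the largest `CLA-WV` of an admissible space of dimension $D$ is
> $$t(L,q)\Big/\binom L2+O(1/d).$$
> If $L>q$, every such space has a pair with accuracy $O(1/d)$ in both directions.

*Proof.* Join two languages if their accuracy exceeds $C/d$ in some direction. By Theorem 1.2, this graph has no clique of size $q+1$. This proves the last claim, and Turán's theorem bounds the number of edges by $t(L,q)$. Theorem 1.1(c) with a balanced partition gives the matching construction. ∎

The optimal accuracy is thus $1$ up to $q$ languages. It then falls towards $1-1/q$, with the errors concentrated on entire language pairs.

**Language families.** Suppose $\rho_{\ell m}$ is a decreasing function of the time since two languages split in a family tree. Closeness is then an equivalence relation, and we call its classes *families*.

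> **Corollary 2.** With $F$ families, w.h.p. the minimum dimension of an admissible space with accuracy at least $\frac12$ on every pair lies between $Fd$ and $Fd+2$. Dimension $Fd+2$ achieves accuracy $1-e^{-\Omega(d)}$ on every pair.

*Proof.* Apply Theorem 1.2 to one language from each family, and Theorem 1.1(c) to the partition into families. ∎

A larger concept set raises $\rho_*$, which splits families and so raises the cost.

**Approximate rankings.** Theorem 1.2 tolerates an error that is inverse polynomial in the dimension. That scale is correct up to the exponent.

> **Proposition 1.** W.h.p., for every $\tau\in(0,\frac14]$ there is a strongly aligned space of resolution $\gamma$ and dimension $O(d/\tau^2)$ that is $\tau$-faithful with $f_\ell(t)=t/4$ for $t<1$ and $f_\ell(1)=1$.

*Proof.* By (T1) and a union bound, there are $N$ unit vectors $w_c$ in $O(\tau^{-2}\log N)$ dimensions with $|\langle w_c,w_{c'}\rangle|\le\tau$ for $c\ne c'$. Use them in (3). Similarities between different concepts change by at most $3\tau/4$ and stay below $\frac12$. Similarities between translations are unchanged. ∎

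## 6 Conclusion

Whether languages can share an embedding space depends on how their differences compare with the spacing between concepts. When translations are closer than nearest neighbours, sharing is essentially free. When they are farther, exact monolingual structure and translation retrieval force a separate subspace for each language, and perfect multilinguality requires exponential dimension. In this regime, the informal picture of languages dividing a fixed capacity among themselves is exactly right.

## Limitations

**Reference model.** The references are Gaussian and the results are asymptotic in $d$, with unoptimized constants. The linear law is proved for $L\le e^{\sqrt d}/d$. We do not measure where real languages lie relative to the threshold, and we do not claim that this mechanism explains the curse in any particular trained model.

**Precision.** The lower bounds concern exact or very precise monolingual structure. Proposition 1 shows that a constant tolerance removes the curse. The weakly aligned constructions have small retrieval margins, which the definitions allow. The optimal trade-off between dimension, tolerance and margin remains open.

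## A Proof details

### A.1 Standard tools

**(T1) Spherical caps.** For $z\sim\mu$, a unit vector $w$ and $d\ge3$, the density of $\langle z,w\rangle$ is $c_d(1-t^2)^{(d-3)/2}$ with $c_d\ge\frac12$. For $t\in[0,1]$, we have $\Pr(\langle z,w\rangle\ge t)\le(1-t^2)^{(d-1)/2}$.

**(T2) Vapnik–Chervonenkis bounds** (Blumer et al., 1989; Devroye et al., 1996). Suppose a family of sets cuts out at most $s(n)$ subsets from any $n$ points, and take $N$ independent samples.

- Some set has empirical and true measures differing by more than $\eta$ with probability at most $8s(N)e^{-N\eta^2/32}$.
- If $\nu N\ge8$, some set of measure at least $\nu$ contains no sample with probability at most $2s(2N)2^{-\nu N/2}$.

The sets $\{p\ge0\}$, with $p$ in an $M$-dimensional function space, have $s(n)\le(n+1)^M$. Intersections of two caps have $s(n)\le(n+1)^{2(d+1)}$.

**(T3) Nets.** For $\varepsilon\le1$, the ball of radius $4$ in an $M$-dimensional normed space contains an $\varepsilon$-net of size at most $(12/\varepsilon)^M$.

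**(T4) Gaussian polynomials** (Carbery and Wright, 2001). If $q\ne0$ has degree at most $n$ and $y$ is a nondegenerate Gaussian vector, then $\Pr(|q(y)|\le u(\mathbb Eq(y)^2)^{1/2})\le C_1nu^{1/n}$, where $C_1$ is absolute.

**(T5) Polynomial inequalities** (Borwein and Erdélyi, 1995). Let $P$ have degree at most $k$.

- On $[-1,1]$, we have $\sup|P'|\le k^2\sup|P|$.
- If $|P|\le1$ on a subinterval of $[-1,1]$ of length $w$, then $|P|\le(8/w)^k$ on $[-1,1]$.
- The Mahler measure $\mathfrak M(P)$ is the geometric mean of $|P|$ on the unit circle. It is multiplicative, and $\mathfrak M(P)\le\sup_{|\zeta|=1}|P(\zeta)|\le2^k\mathfrak M(P)$. Here complex coefficients are allowed.

**(T6) Spherical harmonics** (Atkinson and Han, 2012). We have $L^2(\mu)=\bigoplus_{j\ge0}H_j$, where $H_j$ consists of the harmonic homogeneous polynomials of degree $j$. The dimensions $n_j$ are nondecreasing, with $n_1=d$. Also $n_j\ge\binom dj$, since multilinear monomials are harmonic.

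The reproducing kernel of $H_j$ is $n_jG_j(\langle z,z'\rangle)$, where $G_j$ has degree $j$ and $|G_j|\le G_j(1)=1$ on $[-1,1]$. For bounded measurable $f$, the operator $Tg(z)=\int f(\langle z,w\rangle)g(w)\,d\mu(w)$ acts pointwise on $H_j$ as multiplication by a scalar $\lambda_j$. These scalars satisfy $\sum_jn_j\lambda_j^2=\int f(\langle z,w\rangle)^2d\mu(w)$.

### A.2 Rigidity of ranking-preserving embeddings

**Proof sketch.** A monotone kernel is a mixture of cap indicators, so a regular sample integrates all such kernels accurately. Each substantial eigenvalue of the kernel then occupies a full eigenspace of directions in $\mathbb R^D$, which leaves room only for low degrees. After these are removed, the residual has small eigenvalues and rank at most $D$, hence small trace. Rotational symmetry spreads that trace evenly over the concepts.

*Proof of Lemma 2.* Put $\theta=(\varepsilon/\Lambda)^4\le\Lambda^{-8}$, so that $\eta+\tau\le\theta^4$. Let $f$ be the function given by $\tau$-faithfulness, with $T$ and $\lambda_j$ as in (T6). Then $\sum_jn_j\lambda_j^2\le1$. Norms and inner products of functions are taken in $L^2(\mu)$.

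**Mixtures.** Call $g$ a *$b$-mixture* if it is an integral of cap indicators against a signed measure of total variation at most $b$. Then $|g|\le b$. If $g'$ is a $b'$-mixture, regularity gives
$$|\mu_N(gg')-\mu(gg')|\le\eta bb'.\tag{8}$$
Since $f$ is nondecreasing and $f(t)=-1+\int_{-1}^1\mathbf 1[f(t)>u]\,du$, each function $f(\langle w,\cdot\rangle)$ is a $3$-mixture. Hence $Tg$ is a $3\|g\|$-mixture.

**The large eigenvalues.** Let $J=\{j:|\lambda_j|\ge\theta\}$ and $H=\bigoplus_{j\in J}H_j$, a finite-dimensional space. Each $Y\in H$ equals $T(T^{-1}Y)$, so it is a $(3\|Y\|/\theta)$-mixture. Define a linear map $v:H\to\mathbb R^D$ by
$$v(Y)=\frac1N\sum_cY(z_c)x_c.$$
Faithfulness and (8) give
$$|\langle x_c,v(Y)\rangle-TY(z_c)|\le(\tau+3\eta)\frac{3\|Y\|}\theta\le9\theta^3\|Y\|.\tag{9}$$
Multiply by $Y'(z_c)$, average over $c$, and use (8) again. For $Y,Y'\in H$ this yields
$$|\langle v(Y'),v(Y)\rangle-\langle Y',TY\rangle|\le(27\theta^2+9\theta^3)\|Y\|\|Y'\|\le36\theta^2\|Y\|\|Y'\|.\tag{10}$$
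We have $36\theta^2<\theta$. Taking $Y=Y'\in H_j$ shows that $\lambda_j>0$ for all $j\in J$. Taking any $Y=Y'\in H$ then shows that $v$ is injective. Thus $\dim H\le D\le\Lambda$, and $J\subseteq\{0,\dots,k\}$ by (T6).

**The polynomial map.** Let $K_z=\sum_{j\in J}n_jG_j(\langle z,\cdot\rangle)$ be the reproducing kernel of $H$. It has $\|K_z\|^2=\dim H\le\Lambda$. Define
$$\Phi(z)=v(K_z),\qquad P=\sum_{j\in J}\lambda_jn_jG_j.$$
Both have degree at most $k$, and $TK_z(z')=\langle K_{z'},TK_z\rangle=P(\langle z,z'\rangle)$. By (10),
$$|\langle\Phi(z),\Phi(z')\rangle-P(\langle z,z'\rangle)|\le36\Lambda\theta^2\le\varepsilon.\tag{11}$$

**The residual.** Put $e_c=x_c-\Phi(z_c)$ and $Q=f-P$. Expanding the inner product and using (9) and (11),
$$|\langle e_c,e_{c'}\rangle-Q(\langle z_c,z_{c'}\rangle)|\le\tau+18\sqrt\Lambda\,\theta^3+36\Lambda\theta^2\le\zeta:=55\Lambda\theta^2.\tag{12}$$
Each function $Q(\langle z,\cdot\rangle)=f(\langle z,\cdot\rangle)-TK_z$ is a $b$-mixture with $b=6\sqrt\Lambda$. Let
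$$Q_2(z,z')=\int Q(\langle z,w\rangle)\,Q(\langle w,z'\rangle)\,d\mu(w).$$
Then $Q_2(z,\cdot)$ is a $b^2$-mixture, and for every $z$,
$$\|Q_2(z,\cdot)\|^2=\sum_{j\notin J}n_j\lambda_j^4\le\theta^2.$$

Let $S=\frac1N\sum_ce_ce_c^\top$. By (12) and (8),
$$|e_c^\top Se_{c'}-Q_2(z_c,z_{c'})|\le2b\zeta+\zeta^2+\eta b^2\le4b\zeta.$$
The mean of $(e_c^\top Se_{c'})^2$ over all $c,c'$ equals $\operatorname{tr}S^4$. By (8), the mean of $Q_2(z_c,z_{c'})^2$ is at most $\theta^2+\eta b^4$. The triangle inequality gives
$$\|S\|_{\rm op}^2\le(\operatorname{tr}S^4)^{1/2}\le\theta+b^2\sqrt\eta+4b\zeta\le\theta+1356\Lambda^{3/2}\theta^2\le2\theta.$$
Since $S$ is a $D\times D$ matrix, $\operatorname{tr}S\le\Lambda\sqrt{2\theta}=\sqrt2\,\varepsilon^2/\Lambda$.

By (12), every $|e_c|^2$ is within $\zeta$ of the same number $Q(1)$. Their mean is $\operatorname{tr}S$, so
$$|e_c|^2\le\operatorname{tr}S+2\zeta\le\varepsilon^2\qquad\text{for every }c.$$
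Now (11) gives $P(1)\le(1+\varepsilon)^2+\varepsilon\le2$. Positivity of $\lambda_j$ for $j\in J$ gives $|P|\le P(1)$, and (11) gives $|\Phi|^2\le P(1)+\varepsilon\le4$. This proves (a) and (b).

**The subspace.** Take any $c\ne c'$. By resolution, (a) and (b),
$$1-\gamma\le P(1)-P(\langle z_c,z_{c'}\rangle)+8\varepsilon\le2\sum_{j\in J,\ j\ge1}n_j\lambda_j+8\varepsilon.$$
So some $j\in J$ with $j\ge1$ has $\lambda_j\ge(1-\gamma)/(4\Lambda)$. By (10), $|v(Y)|^2\ge\Lambda^{-2}\|Y\|^2$ on this $H_j$.

Choose an orthonormal basis $(Y_i)$ of $H$ made of homogeneous harmonics. Then $\Phi(z)=\sum_iY_i(z)v(Y_i)$, and
$$\operatorname{Cov}_\mu(\Phi)=\sum_{\deg Y_i\ge1}v(Y_i)v(Y_i)^\top\succeq\sum_{Y_i\in H_j}v(Y_i)v(Y_i)^\top.$$
The last matrix has $n_j\ge d$ eigenvalues of size at least $\Lambda^{-2}$. The projection $\Pi$ onto $d$ of the corresponding eigenvectors satisfies (c). ∎

### A.3 Anti-concentration for normalized Gaussians

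**Proof sketch.** The function $p(y/|y|)$ is not a polynomial in $y$. Multiplying $p$ by its reflection gives an even polynomial, which extends from the sphere to a homogeneous one. Homogeneity then provides a lower bound on the second moment that does not depend on the mean of $y$.

*Proof of Lemma 3.* The polynomial $p(z)p(-z)$ is even. Multiplying its homogeneous parts by powers of $|z|^2$, we obtain a homogeneous polynomial $q$ of degree $n=2k$ that agrees with it on $\mathbb S$.

Take a great circle through a maximizer of $|p|$. It also contains the antipodal point, so both $|p(z)|$ and $|p(-z)|$ attain $\|p\|_\infty$ on it. On this circle, each is the modulus of a complex polynomial of degree at most $2k$ evaluated on the unit circle. By (T5), each has Mahler measure at least $4^{-k}\|p\|_\infty$. Therefore
$$\|q\|_\infty\ge16^{-k}\|p\|_\infty^2.$$

Choose $w\in\mathbb S$ with $|q(w)|=\|q\|_\infty$, and write $y=y_0+\sigma g$ with $g$ standard Gaussian. Let $\mathrm{He}_n$ be the monic Hermite polynomial of degree $n$, whose Gaussian second moment is $n!$. Gaussian integration by parts and homogeneity give
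$$\mathbb E\big[q(y)\,\mathrm{He}_n(\langle w,g\rangle)\big]=\sigma^n\,\mathbb E[\partial_w^nq(y)]=\sigma^nn!\,q(w).$$
By Cauchy–Schwarz, $(\mathbb Eq(y)^2)^{1/2}\ge\sigma^{2k}\|q\|_\infty$.

On the event in the lemma,
$$|q(y)|=|y|^{2k}\,|q(y/|y|)|\le(2d)^ku\|p\|_\infty^2\le(32d/\sigma^2)^k\,u\,(\mathbb Eq(y)^2)^{1/2}.$$
By (T4), this has probability at most $2C_1k\sqrt{32d}\,\sigma^{-1}u^{1/(2k)}$. ∎
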